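# Online Region Prediction with Real Teachers and Arbitrary Object Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A real teacher reveals only some of the labels, and reveals them late. We determine when good region prediction is possible with such a teacher if the objects form an arbitrary stochastic process in a standard Borel space. The labels take finitely many values and, given the objects, are drawn independently from an unknown conditional distribution. The teacher may look at the objects but not at the labels. The predictor may know the joint law of the objects and the teacher, and its rates are measured asymptotically and in expectation.

We compare the predictor with an oracle that knows the conditional distribution and errs with probability at most $\delta<1/2$ on every object. The error rate can be kept at most $\delta$, with a rate of uncertain predictions exceeding the oracle's by at most any prescribed $\varepsilon>0$, if and only if the following holds: for every countable measurable partition, all but a vanishing expected fraction of the objects fall into cells that already contain many labelled examples.

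For an uncountable object space and a non-random teacher who reveals $s(n)\to\infty$ labels before trial $n$, we also show that the tolerance $\varepsilon$ and the knowledge of the law can each be dispensed with exactly when $s(n)/n\to1$.

## 1 Introduction

At each trial of online region prediction an object is presented, and the predictor answers with a set of labels. The answer is an *error* if it omits the true label, and it is *uncertain* if it holds two labels or more. The aim is to keep the frequency of errors below a significance level $\delta$ with few uncertain answers.

Ryabko, Vovk and Gammerman [9] observed that labels are seldom disclosed at once. They introduced *real teachers*, who may be slow or lazy. For i.i.d. examples and teachers fixed in advance, they gave sufficient conditions for a Transductive Confidence Machine to keep its rates of errors and uncertain predictions. Nouretdinov and Vovk [8] found the exact condition for its calibration in probability; see also [13, Section 4.3].

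These results concern one family of algorithms, in a setting where information is never lacking: any infinite i.i.d. sample determines the distribution. The question behind them is whether the labels that arrive suffice to predict those that do not. It becomes substantial when the objects are dependent or drift, or when the teacher prefers some objects to others. We answer it with no assumption on the process of objects.

For the ideal teacher, who reveals everything immediately, Hanneke [6] asked which processes allow every measurable target to be learnt, and whether a single rule learns under all of them. He proved it necessary that the process visit only $o(n)$ cells of any countable partition in $n$ trials. Blanchard [1] proved this sufficient and found such a rule. The theory has been extended to noisy labels [3] and to bandit feedback [2]. In these online results every trial gives feedback. With a lazy teacher, almost all the trials on which the predictor is judged may stay unlabelled, so it cannot measure its own performance.

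Our main result (Theorem 1) is a necessary and sufficient condition for every process and every teacher who does not look at the labels. For example, let the objects be stationary and ergodic, and let the teacher decide by any rule based on the objects which of them to label and when. Then an oracle can be matched in expectation, to any fixed tolerance, if and only if every set of positive probability almost surely receives infinitely many labelled objects.

The predictor in Theorem 1 is not a Transductive Confidence Machine, and its existence is proved by compactness. It needs a positive tolerance and knowledge of the law of the objects and the teacher. Neither is needed with the ideal teacher. Theorem 2 shows that, on uncountable object spaces, both become unavoidable for a non-random teacher as soon as the fraction of missing labels fails to tend to zero.

Related recent work, such as [5, 10], adapts the level or threshold of a conformal predictor under delayed or queried feedback. Its subject is guarantees for particular procedures, whereas ours is the limit of what any procedure can do.

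## 2 Preliminaries

The object space $\mathbf X$ is a standard Borel space. The label space $\mathbf Y$ is finite and contains $0$ and $1$. All sets, partitions and functions are measurable. Let $\Delta\subset\mathbb R^{\mathbf Y}$ be the simplex of distributions on $\mathbf Y$, with the Euclidean norm and vertices $e_y$. For $p,q,q'\in\Delta$,

$$
\|p-q\|^2\le2,\qquad \bigl|\,\|p-q\|^2-\|p-q'\|^2\bigr|\le3\|q-q'\|. \tag{1}
$$

An *environment* is the law of a random sequence $\omega=(x_t,S_t)_{t\ge1}$, where $x_t\in\mathbf X$, $S_t\subseteq\{1,\dots,t-1\}$ and $S_t\subseteq S_{t+1}$. Here $S_t$ is the set of trials whose labels are known at trial $t$. Put $S_\infty=\bigcup_tS_t$.

A *labelling rule* is a function $\eta:\mathbf X\to\Delta$. Given $\omega$, the labels $y_t$ are independent with distributions $\eta(x_t)$. The data available at trial $t$ are $(x_i,S_i)_{i\le t}$, the labels $(y_i)_{i\in S_t}$, and independent random numbers. From these data a *region predictor* computes a set $\Gamma_t\subseteq\mathbf Y$, and a *forecaster* computes a point $p_t\in\Delta$. We write $\mathrm{Err}_n$ and $\mathrm{Unc}_n$ for the numbers of errors and uncertain predictions in the first $n$ trials.

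Fix $\delta\in(0,1/2)$ throughout. If a label has distribution $p$, a region with at most one element errs with probability at least $1-\max_yp(y)$. So a randomised region that errs with probability at most $\delta$ is uncertain with probability at least

$$
u(p)=\Bigl(1-\frac{\delta}{1-\max_yp(y)}\Bigr)^+,
$$

where $u=0$ at the vertices. An oracle that knows $p$ attains this bound. The function $u$ is Lipschitz with constant $1/\delta$.

Let $\varepsilon\ge0$. A region predictor is *$\varepsilon$-optimal* in an environment if, for every labelling rule $\eta$,

$$
\limsup_n\frac{\mathbb E\,\mathrm{Err}_n}{n}\le\delta,
\qquad
\limsup_n\frac1n\,\mathbb E\Bigl(\mathrm{Unc}_n-\sum_{t\le n}u(\eta(x_t))\Bigr)\le\varepsilon. \tag{2}
$$

A forecaster is *$\varepsilon$-accurate* if, for every $\eta$,

$$
\limsup_n\frac1n\sum_{t\le n}\mathbb E\|p_t-\eta(x_t)\|^2\le\varepsilon .
$$

Both may depend on the environment, but not on $\eta$.

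For lower bounds we use *targets* $f:\mathbf X\to\{0,1\}$. Under $\mathbb P_f$ the label of $x$ is $f(x)$ with probability $1-\delta$ and $1-f(x)$ otherwise. The predictor *misses* at trial $t$ if $\Gamma_t\ne\{f(x_t)\}$.

**Lemma 1** *Let $0\le\varepsilon\le1$. An $(\varepsilon\delta/2)^2$-accurate forecaster yields an $\varepsilon$-optimal region predictor, by a rule that does not depend on the environment. Every $\varepsilon$-optimal region predictor satisfies, for every target $f$,*

$$
\limsup_n\frac1n\sum_{t\le n}\mathbb P_f(\text{miss at }t)\le\frac{\varepsilon}{1-2\delta}. \tag{3}
$$

**Proof** With probability $(1-\varepsilon/2)(1-u(p_t))$ output a single label that is most probable under $p_t$. Otherwise output $\mathbf Y$. Put $z_t=\|p_t-\eta(x_t)\|$. Given $p_t$ and $x_t$, the probability of error is at most $(1-\varepsilon/2)\delta+z_t$, and that of an uncertain prediction is at most $\varepsilon/2+u(\eta(x_t))+z_t/\delta$. By the Cauchy–Schwarz inequality the averages of $\mathbb Ez_t$ have upper limit at most $\varepsilon\delta/2$. This gives (2).

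Under $\mathbb P_f$ we have $u(\eta(x))=0$ for all $x$. The region $\{f(x_t)\}$ errs with probability $\delta$. Any other region is uncertain or errs with probability at least $1-\delta$. So the probabilities of error and of uncertainty at trial $t$ sum to at least $\delta+(1-2\delta)\mathbb P_f(\text{miss at }t)$, and (2) implies (3). ∎

## 3 Main Result

For $A\subseteq\mathbf X$ put

$$
N_t(A)=\#\{i\in S_t: x_i\in A\},\qquad N(A)=\sup_tN_t(A).
$$

If $\pi$ is a partition of $\mathbf X$, let $\pi(x)$ be the cell containing $x$. We call an environment *adequate* if, for every countable partition $\pi$ and every $k\in\mathbb N$,

$$
\frac1n\sum_{t\le n}\mathbb P\bigl\{N_t(\pi(x_t))<k\bigr\}\to0. \tag{4}
$$

Condition (4) says that keeping a table of label frequencies would work if we were told a partition on whose cells $\eta$ is constant.

**Theorem 1** *For every environment the following statements are equivalent.*

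- *(a) The environment is adequate.*
- *(b) For every $\varepsilon>0$ there is an $\varepsilon$-accurate forecaster.*
- *(c) For every $\varepsilon>0$ there is an $\varepsilon$-optimal region predictor.*

Special cases of the condition are worked out in Section 5.

The difficult implication is (a)$\Rightarrow$(b). We put weights on the labelled examples so that they imitate the objects to be predicted, without piling expected weight on any small set. The imitation is right only on average, in the way a calibrated forecast is. This is enough if the hypothesis is selected stably, so we take the first one in a fixed list that passes a test with a random threshold. Random thresholds are used for a similar purpose in reproducible learning [7].

We need three lemmas. In them the environment is adequate, and $k\in\mathbb N$ and $\varepsilon\in(0,1]$ are fixed. First note that, for every set $B$,

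$$
\frac1n\sum_{t\le n}\mathbb P\{x_t\in B,\ N(B)<\infty\}\to0. \tag{5}
$$

Indeed, (4) for the partition $\{B,\mathbf X\setminus B\}$ bounds the upper limit by $\mathbb P\{K\le N(B)<\infty\}$ for every $K$, and this tends to $0$ as $K\to\infty$.

Fix a refining sequence $\pi_1,\pi_2,\dots$ of finite partitions that generates the $\sigma$-algebra of $\mathbf X$, and hence separates points. Let $g_1,g_2,\dots$ list the functions $\mathbf X\to\Delta$ that have rational values and are constant on the cells of some $\pi_m$. Put

$$
\nu(A)=\sum_t2^{-t}\,\mathbb P\{x_t\in A\}.
$$

Every labelling rule can be approximated in $L^1(\nu)$ by members of the list.

Call trial $t$ *new* if $N_t(\{x_t\})<k$. Define a random measure $H_n$ and its mean $\lambda_n$ by

$$
H_n(A)=\frac1n\#\{t\le n: t\text{ is new},\ x_t\in A\},\qquad\lambda_n(A)=\mathbb EH_n(A).
$$

The separate treatment of repeated objects comes from Blanchard, Hanneke and Jaillet [2]. The next lemma is an analogue of their description of Hanneke's condition.

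**Lemma 2** *The function $\varphi(\gamma)=\sup\{\lambda_n(A): n\ge1,\ \nu(A)\le\gamma\}$ tends to $0$ as $\gamma\to0$.*

**Proof** Otherwise there is $\alpha>0$ with $\varphi(\gamma)>3\alpha$ for all $\gamma>0$. Choose $n_j$ and $A_j$ inductively so that $\lambda_{n_j}(A_j)>3\alpha$ and $\nu(A_j)\le\alpha2^{-j-n_i}$ for all $i<j$. Since $\lambda_n\le2^n\nu$, the $n_j$ are strictly increasing, and the disjoint sets $B_j=A_j\setminus\bigcup_{i>j}A_i$ satisfy $\lambda_{n_j}(B_j)>2\alpha$.

Choose $m_j$ so that, with probability at least $1-\alpha$, the partition $\pi_{m_j}$ separates the distinct points among $x_1,\dots,x_{n_j}$. Let $\pi$ consist of the sets $B_j\cap c$, for $j\ge1$ and $c\in\pi_{m_j}$, and of the complement of $\bigcup_jB_j$. On the event of separation, every new trial $t\le n_j$ with $x_t\in B_j$ has $N_t(\pi(x_t))=N_t(\{x_t\})<k$. So the average in (4) is at least $\alpha$ at every $n_j$, a contradiction. ∎

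Call a measure $\lambda$ *tame* if $\lambda(A)\le\varphi(\nu(A))/\varepsilon$ for all $A$. Each $\lambda_n$ is tame. For tame $\lambda$ and $\gamma>0$,

$$
\int\|g_l-\eta\|\,d\lambda\le\frac{\gamma+2\varphi\bigl(\nu\{\|g_l-\eta\|>\gamma\}\bigr)}{\varepsilon}.
$$

Hence, for every labelling rule $\eta$,

$$
\inf_l\ \sup_{\lambda\text{ tame}}\int\|g_l-\eta\|\,d\lambda=0. \tag{6}
$$

The next lemma is an approximate marriage theorem. It is related to Tsirelson's selection of points with prescribed laws from random countable sets [12]. Its bound on the expected weight plays the role of Stone's first condition [11], and of the cap in Blanchard's nearest neighbour rule [1].

**Lemma 3** *Let $c\subseteq\mathbf X$, let $h=h(\omega)\in[0,1]$, and let $\lambda\ll\nu$ be a finite measure. Suppose that*

$$
\mathbb E\bigl[h\,\mathbf 1\{N(c\setminus A)<\infty\}\bigr]\le\lambda(A)\quad\text{for all }A\subseteq c.
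$$

*Then for every $\beta>0$ there are weights $w_i(\omega)\in[0,\beta]$, vanishing unless $i\in S_\infty$ and $x_i\in c$, such that*

$$
\sum_iw_i\le h,\qquad
\mathbb E\sum_iw_i\ge(1-\varepsilon)\mathbb Eh,\qquad
\mathbb E\sum_iw_i\mathbf 1\{x_i\in A\}\le\frac{\lambda(A\cap c)}{\varepsilon}\quad\text{for all }A.
$$

**Proof** We allocate greedily. Start with the demand $r_0=h$, a function of $\omega$, and the capacity $C_0=\varepsilon^{-1}\mathbf 1_c\,d\lambda/d\nu$, a function on $\mathbf X$. At step $i$ make the offer

$$
o_i=\min(r_{i-1},\beta)\,\mathbf 1\{i\in S_\infty,\ x_i\in c\}.
$$

Let $\psi_i$ be a density of the measure $A\mapsto\mathbb E[o_i\mathbf 1\{x_i\in A\}]$ with respect to $\nu$, chosen to vanish outside $c$. Let $a_i=\min(1,C_{i-1}/\psi_i)$, with $a_i=1$ where $\psi_i=0$. Put

$$
w_i=o_i\,a_i(x_i),\qquad r_i=r_{i-1}-w_i,\qquad C_i=C_{i-1}-a_i\psi_i .
$$

Then $r_i\ge0$, $C_i\ge0$ and $\mathbb E[w_i\mathbf 1\{x_i\in A\}]=\int_A(C_{i-1}-C_i)\,d\nu$. This gives the first and third inequalities.

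Let $A^*=\bigcup_i\{a_i<1\}\subseteq c$. At every point of $A^*$ the capacity is eventually zero, so

$$
\lambda(A^*)/\varepsilon=\mathbb E\sum_iw_i\mathbf 1\{x_i\in A^*\}\le\mathbb Eh .
$$

Let $r_\infty=\lim_i r_i$. Every $i\in S_\infty$ with $x_i\in c\setminus A^*$ has $w_i=o_i\ge\min(r_\infty,\beta)$. If $r_\infty>0$, there can be only finitely many such $i$. Therefore

$$
\mathbb Er_\infty\le\mathbb E\bigl[h\,\mathbf 1\{N(c\setminus A^*)<\infty\}\bigr]\le\lambda(A^*)\le\varepsilon\,\mathbb Eh,
$$

which is the second inequality. ∎

Let $\theta$ be uniform on $[\varepsilon,2\varepsilon]$ and independent of everything else. Given weights $w_i$, define the random measure $W(A)=\sum_iw_i\mathbf 1\{x_i\in A\}$ and the indices

$$
J_l=\min\Bigl\{j:\int\|g_j-g_l\|^2\,dW\le\theta\Bigr\}\le l .
$$

Thus $J_l$ is the hypothesis we would select if the labelling rule were $g_l$ and could be observed without noise.

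**Lemma 4** *For every $m$ and all sufficiently large $n$ there are weights $w_i$, depending only on $(x_t,S_t)_{t\le n/2}$ and vanishing unless $i\in S_{\lfloor n/2\rfloor}$, such that*

- *(i) $0\le w_i\le m^{-4}$ and $\sum_iw_i\le1$;*
- *(ii) the measure $\mathbb EW$ is tame;*
- *(iii) $\mathbb E\int\|g_{J_l}-g_l\|^2\,dH_n\le7\varepsilon$ for all $l\le m$.*

**Proof** Suppose that there are infinitely many $n$ without such weights. Take a finite partition $\pi$ on whose cells $g_1,\dots,g_m$ are constant. By Lemma 2 the densities $d\lambda_n/d\nu$ are uniformly integrable, and so relatively weakly sequentially compact in $L^1(\nu)$ (the Dunford–Pettis theorem). The variables $H_n(c)$ are bounded. Hence, along a subsequence of these $n$,

$$
\lambda_n(A)\to\lambda(A)\ \text{ for all }A,\qquad H_n(c)\to h_c\ \text{ weakly in }L^2\text{ for all }c\in\pi .
$$

The limits satisfy $\lambda\ll\nu$, $\lambda(A)\le\varphi(\nu(A))$, $h_c\ge0$ and $\sum_ch_c\le1$.

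Let $A\subseteq c\in\pi$ and $F=\{N(c\setminus A)<\infty\}$. Then

$$
\mathbb E[H_n(c)\mathbf 1_F]\le\lambda_n(A)+\mathbb E[H_n(c\setminus A)\mathbf 1_F].
$$

The last term tends to $0$ by (5), so $\mathbb E[h_c\mathbf 1_F]\le\lambda(A)$. Apply Lemma 3 in each cell with $\beta=m^{-4}$, and add the resulting weights. Only the cell containing $x_i$ contributes to the $i$th weight. We obtain weights $w_i^\circ$ that satisfy (i), (ii) and $\sum_c\mathbb E|h_c-W^\circ(c)|\le\varepsilon$.

These weights depend on the whole of $\omega$. Replace them by

$$
w_i=\mathbb E\bigl[w_i^\circ\mid(x_t,S_t)_{t\le L}\bigr]\,\mathbf 1\{i\in S_L\}.
$$

Property (i) persists. So does (ii), because the event $\{i\in S_L,\ x_i\in A\}$ is determined by the first $L$ trials. By martingale convergence $\mathbb E|w_i-w_i^\circ|\to0$ as $L\to\infty$. This quantity is at most $2\mathbb Ew_i^\circ$, which is summable in $i$. We can therefore fix $L$ so that

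$$
\sum_c\mathbb E|h_c-W(c)|\le2\varepsilon .
$$

Let $l\le m$, and let $D_c(\omega)\in[0,2]$ be the value of $\|g_{J_l}-g_l\|^2$ on the cell $c$, averaged over $\theta$. It does not depend on $n$. So, along the subsequence,

$$
\mathbb E\int\|g_{J_l}-g_l\|^2\,dH_n=\sum_c\mathbb E[D_cH_n(c)]\ \to\ \sum_c\mathbb E[D_ch_c]\le\sum_c\mathbb E[D_cW(c)]+4\varepsilon\le6\varepsilon .
$$

The last step uses the definition of $J_l$ and $\theta\le2\varepsilon$. Thus the weights $w_i$ serve for all large $n$ in the subsequence, a contradiction. ∎

**Proof of Theorem 1** We begin with (a)$\Rightarrow$(b). Fix $\varepsilon\in(0,1]$ and $k\ge1/\varepsilon$. Let $m=m(n)\to\infty$ so slowly that the weights of Lemma 4 exist for all large $n$. For every large power of two $n$ we describe the forecasts at the trials $n/2<t\le n$. The finitely many remaining forecasts are arbitrary.

If $t$ is not new, let $p_t$ be the average of $e_{y_i}$ over those $i\in S_t$ with $x_i=x_t$. Given $\omega$, its mean squared distance from $\eta(x_t)$ is at most $1/k\le\varepsilon$. If $t$ is new, let $p_t=g_J(x_t)$, where

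$$
\ell_j=\sum_iw_i\|g_j(x_i)-e_{y_i}\|^2,\qquad
\hat d_j=\ell_j-\min_{j'\le m}\ell_{j'},\qquad
J=\min\{j\le m:\hat d_j\le\theta\}.
$$

The index $J$ exists because some $\hat d_j$ is zero. It is computed from data available at trial $n/2$.

Fix $\eta$ and put $d_j=\int\|g_j-\eta\|^2\,dW$. Given $\omega$, the variable $\ell_j$ has mean $d_j+V$, where $V$ does not depend on $j$. Its conditional variance is at most $\sum_iw_i^2\le m^{-4}$. Hence $\mathbb E\max_{j\le m}|\ell_j-d_j-V|\le1/m$, and

$$
\mathbb E\max_{j\le m}|\hat d_j-d_j|\le\frac2m+\mathbb E\min_{j\le m}d_j\to0 \tag{7}
$$

by (ii) and (6).

Let $\alpha>0$. Using (6), choose first an index $b$ and then an index $l$ such that, for all tame $\lambda$,

$$
\int\|g_b-\eta\|\,d\lambda\le\alpha\varepsilon,\qquad
\int\|g_l-\eta\|\,d\lambda\le\frac{\alpha\varepsilon}{b}.
$$

Neither index depends on $n$, so $m\ge\max(b,l)$ for large $n$. We have $\mathbb Ed_b\le2\alpha\varepsilon$. By (7) and Markov's inequality,

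$$
\mathbb P\{J>b\}\le\mathbb P\{\hat d_b>\varepsilon\}\le2\alpha+o(1).
$$

For each $j\le b$, (1) and (7) give

$$
\mathbb E\Bigl|\hat d_j-\int\|g_j-g_l\|^2\,dW\Bigr|\le\frac{3\alpha\varepsilon}{b}+o(1).
$$

The threshold $\theta$ is independent of these two numbers and has density $1/\varepsilon$. So it separates them with probability at most $3\alpha/b+o(1)$. If $J\le b$ and $\theta$ separates them for no $j\le b$, then $J=J_l$. Therefore

$$
\mathbb P\{J\ne J_l\}\le5\alpha+o(1).
$$

By (1) and (iii),

$$
\mathbb E\int\|g_J-\eta\|^2\,dH_n
\le7\varepsilon+2\,\mathbb P\{J\ne J_l\}+3\int\|g_l-\eta\|\,d\lambda_n
\le7\varepsilon+13\alpha+o(1).
$$

Since $\alpha$ is arbitrary,

$$
\sum_{n/2<t\le n}\mathbb E\|p_t-\eta(x_t)\|^2\le(8\varepsilon+o(1))\,n .
$$

The powers of two needed to cover the first $T$ trials sum to less than $4T$. So the forecaster is $32\varepsilon$-accurate, which proves (b).

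The implication (b)$\Rightarrow$(c) is Lemma 1.

For (c)$\Rightarrow$(a) we use a random target, as Hanneke does [6]. Fix $\pi$ and $k$, and let $\rho$ be the upper limit of the averages in (4). Let $f$ be constant on the cells of $\pi$, with independent fair bits as values, independent of $\omega$. Condition on $\omega$ and on the data available at trial $t$. If $N_t(\pi(x_t))<k$, each value of $f(x_t)$ has posterior probability at least $\delta^{k-1}/2\ge\delta^k$. Any predictor then misses with conditional probability at least $\delta^k$.

By the reverse Fatou lemma, the left-hand side of (3), averaged over $f$, is at least $\delta^k\rho$. So (c) gives $\delta^k\rho\le\varepsilon/(1-2\delta)$ for all $\varepsilon\in(0,1]$, and $\rho=0$. ∎

## 4 Zero tolerance and unknown processes

We now fix the teacher and let the process of objects vary. A *schedule* is a non-random sequence $(S_t)$ with $s(t)=\#S_t\to\infty$. Every learning function in the sense of [9] defines one. Given a schedule, call a process *adequate* if the resulting environment is adequate, and *solvable* if it has a $0$-optimal region predictor. By Theorem 1, solvable processes are adequate.

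**Theorem 2** *Fix a schedule.*

- *If $s(n)/n\to1$, a single region predictor is $0$-optimal for all adequate processes.*
- *If $s(n)/n\not\to1$ and $\mathbf X$ is uncountable, some adequate process with identically distributed objects is not solvable.*
- *If $s(n)/n\not\to1$ and $\mathbf X$ is uncountable, there is $\varepsilon>0$ such that no single region predictor is $\varepsilon$-optimal for all solvable processes.*

**Proof** *First statement.* This is prediction with expert advice under delay, a subject that goes back to [14]. For each pair $(k,j)$ consider the forecaster that outputs $g_j(x_t)$ if $N_t(\{x_t\})<k$, and otherwise outputs the frequencies of the known labels of $x_t$. List these forecasters as experts $q^1,q^2,\dots$. For any adequate process and any $\eta$, (6) shows that there are experts with arbitrarily small asymptotic mean squared error.

For a horizon $n$ put

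$$
d=\max_{t\le n}(t-s(t)),\qquad\beta=(nd)^{-1/2},\qquad M=\lceil n/d\rceil .
$$

Then $1\le d=o(n)$ and $M\to\infty$. Let $L_t^j=\|q_t^j-e_{y_t}\|^2\in[0,2]$. Forecast $p_t=\sum_{j\le M}v_t(j)q_t^j$, where the probabilities $v_t(j)$ are proportional to $\exp(-\beta\sum_{i\in S_t}L_i^j)$.

Define $v_t^*$ in the same way with the sum taken over all $i<t$. Then $v_t\le e^{2\beta d}v_t^*$. The standard bound for exponential weights [4, Theorem 2.2] states that

$$
\sum_{t\le n}\sum_{j\le M}v_t^*(j)L_t^j\le\min_{j\le M}\sum_{t\le n}L_t^j+\frac{\ln M}{\beta}+\frac{\beta n}{2}.
$$

So, by convexity,

$$
\sum_{t\le n}\|p_t-e_{y_t}\|^2-\min_{j\le M}\sum_{t\le n}L_t^j\le\frac{\ln M}{\beta}+\frac{\beta n}{2}+2n(e^{2\beta d}-1)=o(n).
$$

The difference $\mathbb E\|q_t-e_{y_t}\|^2-\mathbb E\|q_t-\eta(x_t)\|^2$ is the same for all forecasters $q$. Hence $\sum_{t\le n}\mathbb E\|p_t-\eta(x_t)\|^2=o(n)$. Using the horizon $n=2^r$ at the trials $n/2<t\le n$ gives a $0$-accurate forecaster, and Lemma 1 applies.

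*A family of processes.* For the other two statements we may take $\mathbf X=\{0,1\}^{\mathbb N}$, by the Borel isomorphism theorem. Let $\mu$ be the uniform measure, and let $\oplus$ denote addition modulo 2.

Fix $\rho$ with $0<\rho<\limsup_n(1-s(n)/n)$. Choose times $0=t_0<n_1<t_1<n_2<\cdots$ such that

- the set $T_j=(t_{j-1},n_j]\setminus S_{n_j}$ has at least $\rho n_j$ elements;
- the set $S_{t_j}$ has at least $j$ elements greater than $n_j$.

*Round $j$* consists of the trials $t_{j-1}<t\le t_j$. Given random points $\xi_0,\xi_1,\dots$, define the objects of round $j$ by $x_t=\xi_j$ if $t\in T_j$ or $t>n_j$, and by $x_t=\xi_{j-1}$ otherwise. After round $j$, at least $j$ labels of $\xi_j$ are known. At the trials in $T_j$ the predictor has seen only the points $\xi_0,\dots,\xi_j$ and labels of $\xi_0,\dots,\xi_{j-1}$.

Let $R_j(f)$ be the average of $\mathbb P_f(\text{miss at }t)$ over $t\in T_j$. By (3), an $\varepsilon$-optimal predictor satisfies

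$$
\limsup_jR_j(f)\le\frac{\varepsilon}{\rho(1-2\delta)}\quad\text{for all }f. \tag{8}
$$

If $\xi_0,\dots,\xi_j$ all have law $\mu$, then for any predictor

$$
|R_j(f)-R_j(f')|\le(j+1)\,\mu\{f\ne f'\}. \tag{9}
$$

Let $\xi_0=U$ have law $\mu$. A round $j$ *of width $m$* uses a word $c_j\in\{0,1\}^m$ and a non-random block $B_j$ of $m$ coordinates. The block lies to the right of the first $m$ coordinates and of all coordinates overwritten in earlier rounds. The point $\xi_j$ is a copy of $U$ with $c_j$ written into the first $m$ coordinates and fresh fair bits written into $B_j$. We use three kinds of rounds.

- In a *free* round of width $m$, the word $c_j$ is fresh and uniform.
- In a round of width $m$ *locked with key* $\kappa\in\{0,1\}^m$, the word is $c_j=U|_{B_j}\oplus\kappa$.
- In an *independent* round, $\xi_j$ is instead a fresh point with law $\mu$.

In all three cases $\xi_j$ has law $\mu$.

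Write $[c]$ for the set of points that begin with the word $c$. For a round of width $m$, let $R_j^*(f)$ be the average probability of a miss on $T_j$ under the random target $f\oplus\mathbf 1_{[c_j]}$. Clearly $R_j^*(f)\le\sum_{c\in\{0,1\}^m}R_j(f\oplus\mathbf 1_{[c]})$.

Suppose that round $j$ is locked and is preceded by $b$ independent rounds. The non-random set

$$
A_j=\{x: x|_{\{1,\dots,m\}}=x|_{B_j}\oplus\kappa\}
$$

has measure $2^{-m}$. We claim that, for every predictor and every $f$,

$$
R_j(f\oplus\mathbf 1_{A_j})+R_j^*(f)\ge1-(2b+1)2^{-m}. \tag{10}
$$

Indeed, each earlier point made from $U$ agrees with $U$ on $B_j$. It therefore lies in $A_j$ if and only if it lies in $[c_j]$. Each independent point lies in $A_j\cup[c_j]$ with probability at most $2\cdot2^{-m}$. The point $\xi_j$ always lies in $[c_j]$, and it lies in $A_j$ with probability $2^{-m}$.

So, outside an event of probability $(2b+1)2^{-m}$, the two targets agree at $\xi_0,\dots,\xi_{j-1}$ and differ at $\xi_j$. Given such objects, each $\Gamma_t$ with $t\in T_j$ has the same law under both targets, and it misses at least one of them. This proves (10).

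*Second statement.* Lock every round with the zero key, and use each width infinitely often.

This process is adequate. To see this, fix $\pi$ and $k$. At a trial of round $j>k$ we have $N_t(\pi(x_t))\ge k$ unless $\xi_j$ is the first of $\xi_k,\xi_{k+1},\dots$ to visit its cell. For a given cell $c$, these events are disjoint for different $j$, and each has probability at most $\mu(c)$. By dominated convergence the sum of their probabilities over all cells tends to $0$ as $j\to\infty$.

Suppose that a $0$-optimal predictor exists, so that $R_j(f)\to0$ for all $f$. Targets modulo null sets form a complete metric space under the distance $\mu\{f\ne f'\}$. It is covered by the sets

$$
\{f: R_j(f)\le1/4\text{ for all }j\ge j_0\},\qquad j_0\in\mathbb N,
$$

which are closed by (9). By Baire's theorem one of them contains a ball, with centre $f$ and radius $\gamma$, say. Take $m\ge2$ with $2^{-m}<\gamma$. Along the rounds of width $m$ we eventually have $R_j(f\oplus\mathbf 1_{A_j})\le1/4$, while $R_j^*(f)\to0$. This contradicts (10) with $b=0$.

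*Third statement.* We first give a test for solvability. Suppose that for large $j$ an index $\sigma(j)<j$ can be computed from $\xi_0,\dots,\xi_j$ so that

- the laws of $\xi_j$ and $\xi_{\sigma(j)}$ are bounded by a fixed multiple of $\mu$;
- both $\sigma(j)$ and the length of the common prefix of $\xi_j$ and $\xi_{\sigma(j)}$ tend to infinity in probability.

Approximating $\eta$ in $L^1(\mu)$ by functions of finitely many coordinates, we get $\mathbb E\|\eta(\xi_j)-\eta(\xi_{\sigma(j)})\|\to0$. In round $j$, forecast for $\xi_j$ the label frequencies of $\xi_{\sigma(j)}$, and for $\xi_{j-1}$ its own label frequencies. This forecaster is $0$-accurate, so the process is solvable. The test applies in two cases.

**Case A.** From some round on, all rounds have the same width $m$ and non-random words. Let $\sigma(j)$ be the last earlier round with the same word. The laws are bounded by $2^m\mu$, and the two points agree up to the start of $B_{\sigma(j)}$.

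**Case B.** Every round is free, locked or independent, and infinitely many are independent. Let $\sigma(j)$ be the earlier independent round whose point shares the longest prefix with $\xi_j$, with ties going to the earliest. The independent points before round $j$ and $\xi_j$ are i.i.d. Their joint law and the choice of $\sigma(j)$ are unchanged when the same element of $\mathbf X$ is added to all of them. Hence $\xi_{\sigma(j)}$ has law $\mu$. The longest common prefix tends to infinity in probability, while the prefix shared with any fixed independent point is bounded in probability. So $\sigma(j)\to\infty$ in probability as well.

Put $\varepsilon=\rho(1-2\delta)/5$, so that the bound in (8) is $1/5$. Suppose that one predictor is $\varepsilon$-optimal for all solvable processes. We build a process and targets $f_0=0,f_1,f_2,\dots$ in stages. Before stage $i$, the rounds $1,\dots,j_{i-1}$ have been fixed, where $j_0=0$.

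Stage $i$ begins with one independent round. Choose $m_i$ so that

$$
(2i+1)2^{-m_i}\le1/4,\qquad(j_{i-1}+1)2^{-m_i}\le2^{-i-2}.
$$

Continue provisionally with infinitely many free rounds of width $m_i$. Conditionally on their words, the process falls under Case A. So, for every sequence of words, (8) holds for each of the finitely many targets $f_{i-1}\oplus\mathbf 1_{[c]}$. Averaging over the words and using the reverse Fatou lemma, we get $\limsup_jR_j^*(f_{i-1})\le1/5$. Choose one of these free rounds, $j_i$, with $R_{j_i}^*(f_{i-1})<1/4$, and discard the rounds after it.

Locking round $j_i$ with an independent uniform key would not change the law of $(\xi_0,\dots,\xi_{j_i})$. Hence some fixed key preserves the inequality $R_{j_i}^*(f_{i-1})<1/4$. Lock the round with that key and put $f_i=f_{i-1}\oplus\mathbf 1_{A_{j_i}}$. By (10) with $b=i$, we have $R_{j_i}(f_i)\ge1/2$. Later rounds do not affect this inequality.

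The completed process falls under Case B, so it is solvable. By the Borel–Cantelli lemma the $f_i$ converge $\mu$-almost everywhere to a target $f$. By (9),

$$
R_{j_i}(f)\ge\frac12-(j_i+1)\sum_{i'>i}2^{-m_{i'}}\ge\frac38\quad\text{for all }i.
$$

This contradicts (8). ∎

## 5 Remarks on the conditions of the theorems

**Ideal teacher.** Let $S_t=\{1,\dots,t-1\}$, and let $V_n$ be the number of cells of $\pi$ visited in $n$ trials. The number of $t\le n$ with $N_t(\pi(x_t))<k$ lies between $V_n$ and $kV_n$. So adequacy means that $\mathbb EV_n=o(n)$ for every $\pi$. This is the condition of Hanneke and Blanchard for consistency in expectation [1, 6].

**Identically distributed objects.** If all $x_t$ have the same law, with any dependence, adequacy is equivalent to (5) holding for all $B$. Indeed, finitely many cells of $\pi$ carry all but an arbitrarily small part of the law. For each such cell $c$,

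$$
\mathbb P\{x_t\in c,\ N_t(c)<k\}\le\mathbb P\{x_t\in c,\ N(c)<\infty\}+\mathbb P\{N(c)=\infty,\ N_t(c)<k\},
$$

and the last term tends to $0$. So only the set of labels that are ever revealed matters. In particular, a teacher who eventually reveals every label gives an adequate environment, however long the delays.

**Ergodic objects.** If the objects are stationary and ergodic, the averages in (5) tend to $\mathbb P\{x_1\in B\}\,\mathbb P\{N(B)<\infty\}$ by the ergodic theorem. This gives the criterion stated in the introduction. For i.i.d. objects every schedule satisfies it. A teacher who reveals every second label fails it when the objects alternate between two points.

**Other measures of efficiency.** The benchmark $u$ is only one choice. Suppose that an error costs $1$ and an uncertain prediction has some fixed price. Choosing the cheapest region under $p_t$ exceeds the expected cost of the cheapest region under $\eta(x_t)$ by at most $2\sqrt{\#\mathbf Y}\,\|p_t-\eta(x_t)\|$. So in an adequate environment the asymptotic expected cost per trial can be brought arbitrarily close to that of the best predictor that knows $\eta$.

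**Expectations.** Theorem 1 becomes false if the bounds (2) are required almost surely or in probability. Take the adequate process from the second statement of Theorem 2, with noiseless labels $y_t=f(x_t)$. Inequalities (9) and (10), and hence the Baire argument, apply equally to the majority vote of the predictions made on $T_j$. That vote is correct whenever $\mathrm{Err}_{n_j}+\mathrm{Unc}_{n_j}<\rho n_j/2$. So for every predictor there is an $f$ such that

$$
\mathbb P\{\mathrm{Err}_n+\mathrm{Unc}_n\ge\rho n/2\}\not\to0 .
$$

This rules out the stronger bounds when $\delta+\varepsilon<\rho/2$. We do not know a criterion for them, or for solvability, that covers all teachers.

## References

[1] Moïse Blanchard. Universal online learning: an optimistically universal learning rule. Conference on Learning Theory, 2022. arXiv:2201.05947.

[2] Moïse Blanchard, Steve Hanneke and Patrick Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241.

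[3] Moïse Blanchard and Patrick Jaillet. Universal regression with adversarial responses. *Annals of Statistics* 51, 2023.

[4] Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] Lama El Halabi and Adam Brandt. Adaptive conformal inference under delayed feedback: coverage guarantees and a delay-to-memory diagnostic. arXiv:2609.07251, 2026.

[6] Steve Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *Journal of Machine Learning Research* 22(130), 2021.

[7] Russell Impagliazzo, Rex Lei, Toniann Pitassi and Jessica Sorrell. Reproducibility in learning. ACM Symposium on Theory of Computing, 2022.

[8] Ilia Nouretdinov and Vladimir Vovk. Criterion of calibration for transductive confidence machine with limited feedback. *Theoretical Computer Science* 364, 3–9, 2006.

[9] Daniil Ryabko, Vladimir Vovk and Alex Gammerman. Online region prediction with real teachers. On-line Compression Modelling Project, Working Paper 7, 2003.

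[10] Joar Skalse, Edoardo Pona, Osvaldo Simeone and Nicola Paoletti. Online conformal prediction beyond feedback. arXiv:2608.07139, 2026.

[11] Charles J. Stone. Consistent nonparametric regression. *Annals of Statistics* 5, 1977.

[12] Boris Tsirelson. Brownian local minima, random dense countable sets and random equivalence classes. *Electronic Journal of Probability* 11, 2006.

[13] Vladimir Vovk, Alex Gammerman and Glenn Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[14] Marcelo J. Weinberger and Erik Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory* 48, 2002.
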